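# Decision Making Under Interval Probabilities of Overlapping Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each of $n$ situations comes with an interval of possible probabilities, a formula of Yager and Kreinovich selects one distribution, under which decisions can be compared by their expected benefits. Often, we also have intervals for compound, overlapping events, and the formula no longer applies. We show that on the class of all consistent finite data of this kind, exactly one way of selecting a compatible distribution is unaffected by three changes: merging situations that the compound events do not distinguish, restating individual intervals in an equivalent form, and confirming a selected probability. The selected distribution lexicographically minimizes the deviations from the midpoints of the intervals, measured in half-widths, and it can be found by at most $n-1$ linear programs. The characterization remains true if intervals for expected values are allowed. If intervals for conditional probabilities are allowed, the three requirements become contradictory.

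## 1 Introduction to the Problem

**Decision making: intervals for single situations.** Suppose that an alternative brings the benefit $c_j$ in situation $j$, and that the probability of this situation is only known to lie in $\mathbf p_j=[p_j^-,p_j^+]$. Yager and Kreinovich [18] derived, from a short list of requirements, that the alternative should be evaluated by $\widetilde p_1c_1+\ldots+\widetilde p_nc_n$, where

$$\widetilde p_j=p_j^-+\theta\cdot(p_j^+-p_j^-) \tag{1}$$

and $\theta$ is chosen to make $\sum\widetilde p_j=1$. They called this *averaging*. The distribution (1) is also known as the *intersection probability* [5]. The decisive requirement in [18] is that situations may be merged, their intervals being added.

**Decision making: intervals for compound events.** Experts and test records rarely speak only about single situations. They also give intervals for *events*, i.e., for sets of situations, and these sets may overlap.

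**Example: a system with two components.** Consider four situations: both components work (1), only the first works (2), only the second works (3), neither works (4). Scarce data on the whole system give $\mathbf p_j=[0,0.5]$ for every $j$. Separate tests show that each component works with a probability in $[0.6,1]$. These tests concern the events $\{1,2\}$ and $\{1,3\}$. Formula (1) has no place for them, and its answer $\widetilde p_j=1/4$ contradicts both.

**Averaging: is it still determined?** Many ways of selecting a compatible distribution have been proposed (see, e.g., [11, 13]). The attraction of (1), however, is that it is forced. So we ask: *does the merging requirement still lead to a unique answer when intervals are given for arbitrary events?*

We show that it does, once it is combined with two elementary requirements that the maximum entropy method also satisfies. None of the three requirements mentions a distance, a midpoint, or an optimization. Nevertheless, they force a particular lexicographic minimax rule. We also show that this characterization extends to expected values and cannot be extended to conditional probabilities.

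## 2 Towards a Formalization of the Problem

The first steps of the proof in [18] show that an evaluation which is continuous, additive in the benefits, and between the worst and the best benefit is an expected benefit under some distribution. We therefore look directly for a mapping $T$ from the available information to a distribution. This distribution must agree with all the given intervals. In addition, we expect three properties.

1. The level of detail at which we list the situations is a matter of convenience. If no additional event distinguishes between several situations, we may merge them and add their intervals. The merged situation should get the total probability of its parts. Renaming the situations should not matter either. These are the merging and symmetry requirements of [18].

2. A single piece of information can be phrased in several ways. The statement $P(A)\in[0.2,0.3]$ says the same as $P(\text{not }A)\in[0.7,0.8]$. If we know exactly that $P(A)+P(B)=0.5$, it also says the same as $P(B)\in[0.2,0.3]$. Giving one, two, or all three of these statements should lead to the same result. Likewise, an interval should be irrelevant if the probability in question follows from the exactly known ones. This extends the requirement on fictitious uncertainty from [18].

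3. Suppose that we estimated the probability of an event as $0.4$, and we then learn that it is exactly $0.4$. This gives us no reason to revise any of our estimates.

The second and third properties are weak forms of the equivalence and obstinacy principles of Paris and Vencovská [13].

## 3 Definitions and the Main Result

For a finite set $\Omega$, a vector $x\in\mathbb R^\Omega$, and $A\subseteq\Omega$, we write $x(A)=\sum_{j\in A}x_j$.

**Definition 1.**

- *A statement is a pair $\sigma=(A,I)$, where $A\subseteq\Omega$ and $I=[m-r,m+r]\subseteq[0,1]$. A vector $x$ satisfies it if $x(A)\in I$. The statement is exact if $r=0$.*
- *An assessment $K$ consists of a finite set $\Omega$, one basic statement $(\{j\},\mathbf p_j)$ for each $j\in\Omega$, and a finite unordered list of additional statements, possibly empty and possibly with repetitions. The set $\mathcal P(K)$ of probability distributions satisfying all these statements must be non-empty.*
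- *By $S(K)$ we denote the affine space of all $x\in\mathbb R^\Omega$ with $x(\Omega)=1$ that satisfy the exact statements of $K$. By $V(K)$ we denote the space of differences of its points.*
- *The trace of a statement of $K$ is the set of points of $S(K)$ that satisfy it.*

The *position* of $x$ in a non-exact statement $\sigma$ is

$$t_\sigma(x)=\frac{x(A)-m}{r}.$$

It runs from $-1$ at the left endpoint to $1$ at the right endpoint. We say that $d\in V(K)$ *moves* $\sigma$ if $d(A)\ne0$. In this case $\sigma$ is non-exact, and we call $\operatorname{sign}(d(A))\cdot t_\sigma(x)$ its *oriented position*. Let $\Theta(x,d)$ be the set of oriented positions of all statements moved by $d$. For $d\neq0$, this set is non-empty, because $d$ moves a basic statement.

**Definition 2.** *A point $x\in S(K)$ is balanced if*

$$\max\Theta(x,d)+\min\Theta(x,d)=0\quad\text{for every non-zero } d\in V(K). \tag{2}$$

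**Proposition 1.** *Every assessment $K$ has exactly one balanced point $b(K)$. It belongs to $\mathcal P(K)$, and it is the point of $S(K)$ at which the list of the numbers $|t_\sigma(x)|$, arranged in decreasing order, is lexicographically smallest.*

**Proof:** If all statements are exact, then $S(K)$ is a single point and there is nothing to prove. Otherwise, $\mathcal P(K)$ is the non-empty compact subset of $S(K)$ on which all $|t_\sigma|\le1$. By minimizing the entries of the arranged list one after another, we get a lexicographic minimizer $x\in\mathcal P(K)$.

Suppose that (2) fails for some $d$. Replacing $d$ by $-d$ if necessary, we may assume that its left-hand side is negative. A small step along $d$ increases all oriented positions, and hence decreases the largest of their absolute values. The positions of the other statements do not change. This contradicts minimality, so $x$ is balanced.

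If $y\ne x$ is another point of $S(K)$, take $d=y-x$. Every oriented position is strictly larger at $y$ than at $x$, so (2) fails at $y$. The proposition is proven.

**Definition 3.** *An averaging operation is a mapping $T$ that assigns to every assessment $K$, with any finite number of situations, a distribution $T(K)\in\mathcal P(K)$, and that satisfies the following conditions.*

- **(M)** *Merging. Let $K,K'$ be assessments on $\Omega,\Omega'$, and let $\pi:\Omega\to\Omega'$ be onto. Suppose that $\mathbf p'_k=\sum_{\pi(j)=k}\mathbf p_j$ for all $k$, and that the additional statements of $K$ are obtained from those of $K'$ by replacing each $(A,I)$ with $(\pi^{-1}(A),I)$. Then $T(K')_k=\sum_{\pi(j)=k}T(K)_j$ for all $k$.*
- **(R)** *Restatement. Suppose that $K$ and $K'$ have the same $\Omega$, that $S(K)=S(K')$, and that they have the same set of traces other than this whole space. Then $T(K)=T(K')$.*
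- **(C)** *Confirmation. If $x=T(K)$, then appending an exact statement $(A,[x(A),x(A)])$ to $K$ does not change the value of $T$.*

**Theorem 1.** *The mapping $T(K)=b(K)$ is an averaging operation, and it is the only one.*

**Proposition 2.**

(a) *For fixed situations and events, $b(K)$ depends continuously on the endpoints of the intervals, as long as these remain consistent.*

(b) *For $n$ situations, $b(K)$ can be computed by solving at most $n-1$ linear programs.*

(c) *If any one of the conditions* (M), (R), (C) *is omitted, uniqueness fails.*

*Comments.*

- Thus, we should compute $\widetilde p=b(K)$ and choose the alternative with the largest value of $\sum\widetilde p_jc_j$.
- In words: shrink all intervals towards their midpoints by a common factor, for as long as they remain consistent. Freeze those whose probabilities have become determined, and continue with the others.
- Continuity is an assumption in [18] and a consequence here. Also, we require merging only when the sums of the intervals stay within $[0,1]$.
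- Like (1), the result depends on the stated intervals, and not only on the set $\mathcal P(K)$. This cannot be avoided. Condition (M) alone forces (1) when there are no additional statements (Appendix 1, part 4). The lists $([0,\frac12],[0,1])$ and $([0,\frac12],[\frac12,1])$ describe the same distributions, but (1) gives $\widetilde p_1=1/3$ for the first and $\widetilde p_1=1/4$ for the second.
- Theorem 1 is proven in Appendix 1, and Proposition 2 in Appendix 2.

**Examples:**

- Suppose that there are no additional statements. Applying (2) to a transfer of probability between two situations, we see that all non-exact intervals have the same position. This is formula (1).

- In the example from Section 1, let $t_A,t_B$ be the positions for the two tests, and $t_j$ the positions for the situations. On $S(K)$ we have the identity
  $$t_1-t_4-0.8\,t_A-0.8\,t_B=2.4.$$
  So some position has absolute value at least $2.4/3.6=2/3$. This bound can be attained only if $t_1=2/3$ and $t_4=t_A=t_B=-2/3$. Then $t_2=t_3=0$, and
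  $$b(K)=\left(\tfrac5{12},\tfrac14,\tfrac14,\tfrac1{12}\right).$$

## 4 Relation with other approaches

### 4.1 Averaging and the Hurwicz criterion

For a benefit vector $c$, let $C^-$ and $C^+$ be the smallest and largest expected benefits over $\mathcal P(K)$. The Hurwicz criterion (see [9]) uses the value $\eta\, C^-+(1-\eta)\,C^+$, and $\eta=1/2$ expresses a neutral attitude. When $C^-<C^+$, the expected benefit $x\cdot c$ under any $x\in\mathcal P(K)$ has this form, with a coefficient $\eta(x,c)$ that depends on $c$.

**Proposition 3.** *Suppose that $\mathcal P(K)$ has more than one point, and that both endpoints of every statement are attained on $\mathcal P(K)$. Then, for every $x\in\mathcal P(K)$,*

$$\max_c|2\eta(x,c)-1|=\max_\sigma|t_\sigma(x)|.$$

*Hence no compatible distribution has a smaller worst-case departure from neutrality than $b(K)$.*

**Proof:** Denote the right-hand side by $h$. Taking for $c$ the indicators of the events of non-exact statements, we see that the left-hand side is at least $h$.

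Put $\kappa=(1-h)/(1+h)$, and choose $y\in\mathcal P(K)$ with $y\cdot c=C^+$. All positions of the point $x-\kappa(y-x)\in S(K)$ are at most $(1+\kappa)h+\kappa=1$ in absolute value. So this point lies in $\mathcal P(K)$, and its expected benefit is at least $C^-$. This means that $1-\eta\ge\kappa\eta$, i.e., $\eta\le(1+h)/2$. Replacing $c$ by $-c$, we get $\eta\ge(1-h)/2$. The proposition is proven.

*Comment.* In geometric terms, $b(K)$ is then a Minkowski center of $\mathcal P(K)$. The above calculation is the standard one for such centers; see [2].

### 4.2 Averaging and maximum entropy

Axioms for selecting a distribution under linear constraints usually lead to maximum entropy [13] or to the minimization of a divergence [4, 17]. Maximum entropy satisfies (R) and (C), so it is precisely the merging requirement of [18] that separates it from averaging.

In the example from Section 1, maximum entropy gives $(0.36,0.24,0.24,0.16)$. It places the reliability of each component at the endpoint $0.6$, while averaging gives $2/3$. In general, averaging selects an endpoint only when every compatible distribution does. Indeed, suppose that $b(K)$ is at an endpoint of some statement and $y\in\mathcal P(K)$ is not at this endpoint. For $d=y-b(K)$, that statement has oriented position $-1$. By (2), another statement has oriented position $1$, and then $y$ violates it.

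### 4.3 Averaging and fair division

**Proportional rules.** Formula (1) divides the mass $1-\sum p_j^-$ in proportion to the widths. Characterizations of proportional division by merging go back to O'Neill [12] and Chun [3], and parts 3 and 4 of Appendix 1 are a version of this classical argument.

The closest result for overlapping constraints is due to Acosta-Vega, Algaba and Sánchez-Soriano [1]. They characterize an iterated proportional rule under one-sided capacity constraints. Besides splitting, consistency, and equal treatment, they assume Pareto efficiency and a guaranteed minimum: each claimant gets at least the smallest of her awards in the one-constraint problems. Theorem 1 covers two-sided and exact constraints, and it assumes no such guarantee.

**Nucleoli.** The lexicographic construction itself is old. It is Rice's strict approximation [14] and Schmeidler's nucleolus [15], and (2) is a criterion of Kohlberg's type [7].

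One special case of $b(K)$ is also known. Let $v\ge0$ be a cooperative game with $v(\Omega)=1$, for which some distribution satisfies $x(A)>v(A)$ for all non-empty proper subsets $A$. Give each such $A$ the interval $[v(A),1-v(\Omega\setminus A)]$. Then $(1-t_A)/(1+t_A)$ is Gately's *propensity to disrupt* [6], applied to the coalition $A$, and $t_{\Omega\setminus A}=-t_A$. So $b(K)$ is the *disruption nucleolus* of Littlechild and Vaidya [8].

What is new here, to our knowledge, is that this rule is forced. In the axiomatizations of nucleoli by Sobolev [16] and by Maschler, Potters and Tijs [10], a measure of dissatisfaction is fixed beforehand, and the axioms involve maxima of its values. In Theorem 1, both the measure $|t_\sigma|$ and the priority of its largest values are conclusions.

### 4.4 What if we also have intervals for expected values or for conditional probabilities?

**Expected values.** Let us allow additional statements $(f,I)$, where $f\in\mathbb R^\Omega$ and $I$ is any compact real interval, with the meaning $x\cdot f\in I$. All our definitions carry over, with $x\cdot f$ in place of $x(A)$. In (M), we use $f\circ\pi$ in place of $\pi^{-1}(A)$. In (C), any expected value may be confirmed.

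**Theorem 2.** *For assessments with intervals for expected values, the balanced point again gives the only averaging operation.*

**Conditional probabilities.** Let us instead allow additional statements $P(A\mid B)\in[l,u]$, with the usual meaning

$$l\cdot x(B)\le x(A\cap B)\le u\cdot x(B).$$

Such a statement is exact if $l=u$, and its trace is defined as before. In (M), both $A$ and $B$ are replaced by their preimages. We require (C) only for unconditional statements.

**Theorem 3.** *For assessments with intervals for conditional probabilities, no mapping with $T(K)\in\mathcal P(K)$ satisfies* (M), (R), *and* (C).

Both theorems are proven in Appendix 3.

## References

[1] R. K. Acosta-Vega, E. Algaba, and J. Sánchez-Soriano, "On proportionality in multi-issue problems with crossed claims", arXiv:2202.09877, 2022.

[2] A. Belloni and R. M. Freund, "On the symmetry function of a convex set", *Mathematical Programming*, 2008, Vol. 111, pp. 57–93.

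[3] Y. Chun, "The proportional solution for rights problems", *Mathematical Social Sciences*, 1988, Vol. 15, pp. 231–246.

[4] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems", *Annals of Statistics*, 1991, Vol. 19, pp. 2032–2066.

[5] F. Cuzzolin, "The intersection probability: betting with probability intervals", arXiv:2201.01729, 2022.

[6] D. Gately, "Sharing the gains from regional cooperation: a game theoretic application to planning investment in electric power", *International Economic Review*, 1974, Vol. 15, pp. 195–208.

[7] E. Kohlberg, "On the nucleolus of a characteristic function game", *SIAM J. Appl. Math.*, 1971, Vol. 20, pp. 62–66.

[8] S. C. Littlechild and K. G. Vaidya, "The propensity to disrupt and the disruption nucleolus of a characteristic function game", *Int. J. Game Theory*, 1976, Vol. 5, pp. 151–161.

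[9] R. D. Luce and H. Raiffa, *Games and Decisions*, Wiley, New York, 1957.

[10] M. Maschler, J. A. M. Potters, and S. H. Tijs, "The general nucleolus and the reduced game property", *Int. J. Game Theory*, 1992, Vol. 21, pp. 85–106.

[11] E. Miranda and I. Montes, "Centroids of the core of exact capacities: a comparative study", *Annals of Operations Research*, 2023, Vol. 321, pp. 409–449.

[12] B. O'Neill, "A problem of rights arbitration from the Talmud", *Mathematical Social Sciences*, 1982, Vol. 2, pp. 345–371.

[13] J. B. Paris and A. Vencovská, "A note on the inevitability of maximum entropy", *Int. J. Approx. Reasoning*, 1990, Vol. 4, pp. 183–223.

[14] J. R. Rice, "Tchebycheff approximation in a compact metric space", *Bull. Amer. Math. Soc.*, 1962, Vol. 68, pp. 405–410.

[15] D. Schmeidler, "The nucleolus of a characteristic function game", *SIAM J. Appl. Math.*, 1969, Vol. 17, pp. 1163–1170.

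[16] A. I. Sobolev, "The characterization of optimality principles in cooperative games by functional equations", *Mathematical Methods in the Social Sciences*, Vilnius, 1975, Vol. 6, pp. 94–151 (in Russian).

[17] R. Trésor, T. van de Laar, and B. de Vries, "Reformulation invariance and the axiomatic foundations of inference", arXiv:2606.21551, 2026.

[18] R. R. Yager and V. Kreinovich, "Decision making under interval probabilities", *Int. J. Approx. Reasoning*, 1999, Vol. 22, pp. 195–215.

## Appendix 1: Proof of Theorem 1

Parts 1 and 2 show that $b$ is an averaging operation. Parts 3–9 prove uniqueness. The idea is to transform any unbalanced answer, without disturbing it, until it conflicts with formula (1).

**1.** Let us check (C) and (R) for $b$. A confirmation keeps $b(K)$ in $S(K)$, can only reduce $V(K)$, and adds a statement that no remaining direction moves. So (2) is preserved, which gives (C).

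If the trace of $(A,I)$ is all of $S(K)$, then $x(A)$ is bounded on $S(K)$, hence constant, and the statement is never moved. Any other trace is a slab $\{|t_\sigma|\le1\}$, whose two boundary hyperplanes determine the affine function $t_\sigma$ on $S(K)$ up to sign. Oriented positions do not depend on this sign. Thus (2) depends only on $S(K)$ and on the set of these slabs, which gives (R).

**2.** Let us check (M). Put $x=b(K)$ and $x'_k=\sum_{\pi(j)=k}x_j$, so that $x'\in\mathcal P(K')$.

Suppose that $\pi(i)=\pi(j)$, and that $\mathbf p_i$ and $\mathbf p_j$ are non-degenerate. A transfer of probability from $j$ to $i$ belongs to $V(K)$ and moves only these two basic statements. By (2), their positions are equal. The position of a merged non-exact statement is the average of the positions of its non-exact parts, weighted by their widths. So it equals their common position.

Now take a non-zero $d'\in V(K')$. For each $k$ with $d'_k\ne0$, choose one $j\in\pi^{-1}(k)$ with non-degenerate $\mathbf p_j$, and put $d_j=d'_k$. Let all other coordinates of $d$ be $0$. Then $d\in V(K)$ and $\Theta(x,d)=\Theta(x',d')$. Hence $x'$ is balanced, i.e., $x'=b(K')$.

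**3.** From now on, $T$ is an arbitrary averaging operation. Let $x=T(K)$.

To *split* a situation $j$ means to replace it by pieces whose basic intervals add up to $\mathbf p_j$. In every additional event containing $j$, we replace $j$ by all its pieces. The result is again an assessment. By (M), the pieces together receive $x_j$, and all other probabilities stay the same.

Call a split *proportional* if the intervals of the pieces are $\lambda_i\mathbf p_j$, with $\lambda_i>0$ and $\sum\lambda_i=1$. We claim that piece $i$ then receives $\lambda_ix_j$.

By merging all the other pieces, we see that the share of a piece is a function $g(\lambda)$ of its own fraction only, with $g(1)=x_j$. By merging two pieces, we get $g(\lambda+\mu)=g(\lambda)+g(\mu)$ whenever $\lambda+\mu\le1$. Since $g\ge0$, this additive function is monotone. Therefore $g(\lambda)=\lambda x_j$.

**4.** Let us show that if $K$ has no additional statements, then $T(K)$ is given by (1).

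Take two situations $j,k$ whose intervals have positive widths $w_j,w_k$. Split $j$ into pieces with the intervals $[p_j^-,p_j^-]$ and $[0,w_j]$. The first piece must receive $p_j^-$, so the second receives $x_j-p_j^-$. Do the same for $k$.

Next, for $0<\delta<\min(w_j,w_k)$, split a piece $[0,\delta]$ proportionally off each of $[0,w_j]$ and $[0,w_k]$. Exchanging these two pieces leaves the assessment unchanged, so by (M) they receive equal shares. By part 3,

$$\delta\cdot\frac{x_j-p_j^-}{w_j}=\delta\cdot\frac{x_k-p_k^-}{w_k}.$$

This proves (1).

**5.** Let $K$ be arbitrary again, and let $x=T(K)$. To *contract* a statement $(A,I)$ by a factor $\lambda\in(0,1)$ means to replace $I$ with $\lambda I+(1-\lambda)x(A)$. We claim that contracting a *basic* statement does not change $T$.

Split $j$ proportionally into $j'$ and $j''$, with fractions $\lambda$ and $1-\lambda$. By part 3, $j''$ receives $a=(1-\lambda)x_j$. Confirm this value, using (C). By (R), we may then replace the basic interval of $j''$ with $[a,a]$ and delete the confirming statement. Finally, merge $j'$ and $j''$. The merged interval is $\lambda\mathbf p_j+(1-\lambda)x_j$, and by (M) the value of $T$ is again $x$.

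**6.** Assume now that $x=T(K)$ is not balanced. Changing the sign of $d$ if necessary, we find $d\in V(K)$ for which the set $\Theta=\Theta(x,d)$ satisfies $\max\Theta+\min\Theta>0$.

The set $\Theta$ depends only on the signs of the numbers $d(A)$. These signs, together with the condition $d\in V(K)$, are described by homogeneous linear equations and strict inequalities with integer coefficients. So we may take $d$ to be an integer vector.

Put $\alpha=\max\Theta$, and choose $\gamma$ with $-\min\Theta<\gamma<\alpha$. Since $\Theta\subseteq[-1,1]$, we have

$$|\gamma|<1,\qquad \alpha-\gamma>0,\qquad \tau+\gamma>0\ \text{ for all }\tau\in\Theta. \tag{3}$$

We will need two facts about zero probabilities:

- If $d_j>0$, then $x_j>0$. Indeed, the position of the basic statement of $j$ belongs to $\Theta$, so it exceeds $-1$.
- If $d_j<0$ and $x_j=0$, then $\alpha=1$. Indeed, this basic statement has position $-1$ and oriented position $1$.

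Finally, using (R), append to the additional statements a copy $\sigma_0$ of a statement whose oriented position is $\alpha$.

**7.** Let us reduce the problem to a straight line. Fix $j_0$ with $d_{j_0}>0$, and an integer $N\ge\max(2,|\Theta|)$ that is large enough for part 8.

Split each $j$ with $d_j\ne0$ proportionally into $N|d_j|$ pieces. Let all fractions be at most $1/2$, and let one piece $q$ of $j_0$ have the fraction exactly $1/2$. Denote the new value of $T$ by $z$. By part 3, each piece has the same position as the situation it came from. Moreover, $z_i\le1/2$ for all pieces, and $z_q=x_{j_0}/2>0$.

Put $e_i=\operatorname{sign}(d_j)$ for each piece $i$ of $j$, and $e_i=0$ for the unsplit situations. Then $\sum e_i=0$, and on the event that comes from an original additional event $A$, the sum of $e$ equals $N\cdot d(A)$. Hence all exact statements hold on the line

$$L=\{z+se:\ s\in\mathbb R\}.$$

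Confirm the probabilities of the following events:

$$\{i\}\ \text{ for } e_i=0,\qquad \{i,k\}\ \text{ for } e_i=1,\ e_k=-1. \tag{4}$$

These equations define exactly the line $L$. We get an assessment $K_1$ with $S(K_1)=L$ and $T(K_1)=z$.

We identify the points of $L$ with the values of $s$. A statement not moved by $e$ has trace $L$. A moved statement $(A,[m-r,m+r])$ of $K_1$, with oriented position $\tau$ at $z$, has oriented position $\tau+s/\rho$ at $z+se$, where $\rho=r/|e(A)|$. Its trace is therefore

$$J(\tau,\rho)=[-(1+\tau)\rho,\ (1-\tau)\rho].$$

The values $\tau$ that occur are exactly the elements of $\Theta$, even if we leave out $\sigma_0$. Contracting the statement by $\lambda$ changes its trace to $J(\tau,\lambda\rho)$.

**8.** We claim that the moved statements of $K_1$ can be contracted one after another, by arbitrary factors, without changing $T$. For basic statements, this is part 5.

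For a moved additional statement $\sigma$ coming from an original event $A$, we have $\rho=r/(N|d(A)|)$. The number $z_q\in(0,1/2]$ does not depend on $N$. So we can choose $N$ such that $z_q+e_qJ\subseteq[0,1]$ for the trace $J$ of each such $\sigma$. We then proceed in three steps:

- Give $q$ the basic interval $z_q+e_qJ$, and replace $\sigma$, in the list of additional statements, by the old basic statement of $q$. This merely exchanges two traces, so by (R) the value of $T$ is still $z$.
- Contract the new basic statement of $q$ by $\lambda$, using part 5.
- Exchange back: restore the basic interval of $q$, and put the contracted $\sigma$ in its old place. Again (R) applies.

This proves the claim.

**9.** Take a small $\varepsilon>0$. By (3), the following intervals are well defined:

$$J^{*}=J\left(\alpha,\frac{\varepsilon}{\alpha-\gamma}\right),\qquad J_\tau=J\left(\tau,\frac{\varepsilon}{\tau+\gamma}\right)\quad(\tau\in\Theta).$$

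The point $s=-\varepsilon$ has position $\gamma$ in $J^*$, and position $-\gamma$ in every $J_\tau$.

Using part 8, contract $\sigma_0$ until its trace is $J^*$. Contract every other moved statement, of oriented position $\tau$, until its trace is $J_\tau$. We get an assessment $K_2$ with $S(K_2)=L$ and

$$T(K_2)=z. \tag{5}$$

Its traces other than $L$ are exactly $J^*$ and the intervals $J_\tau$.

Now define an assessment $K_3$ on the same situations, with no additional statements and with the following basic intervals:

- $[z_i,z_i]$ if $e_i=0$;
- $z_i+e_iJ^*$ if $e_i<0$;
- $z_i+e_iJ_{\tau(i)}$ if $e_i>0$, where the values $\tau(i)\in\Theta$ are chosen to cover all of $\Theta$. This is possible because there are at least $N\ge|\Theta|$ such situations.

For small $\varepsilon$, all these intervals lie in $[0,1]$. This is clear if $e_i=0$ or $0<z_i\le1/2$. By part 6, the only remaining case is $z_i=0$, $e_i<0$, $\alpha=1$. In this case $J^*$ contains only non-positive numbers, so $e_iJ^*$ contains only non-negative ones.

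The coordinates of $z-\varepsilon e$ add up to $1$. This vector satisfies the exact statements of $K_3$, and it has the same position $-\gamma\in(-1,1)$ in all the other ones. So $K_3$ is consistent, and by part 4, $T(K_3)=z-\varepsilon e$.

This point lies on $L$, so the statements confirmed in part 7 can be confirmed in $K_3$ as well. We get an assessment $K_4$ with $S(K_4)=L$ and

$$T(K_4)=z-\varepsilon e. \tag{6}$$

But $K_4$ and $K_2$ have the same traces, so (5) and (6) contradict (R). Hence $T(K)$ is balanced, and by Proposition 1, $T(K)=b(K)$. The theorem is proven.

## Appendix 2: Proof of Proposition 2

**1.** To prove (a), let the endpoints of $K_\nu$ converge to those of $K$, and let $x$ be a limit of a subsequence of $b(K_\nu)$. Then $x\in\mathcal P(K)$. A statement that is non-exact in $K$ is non-exact in $K_\nu$ for large $\nu$. So $V(K)\subseteq V(K_\nu)$ for large $\nu$.

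For $d\in V(K)$, all statements moved by $d$ are non-exact in $K$, so their positions converge along the subsequence. Passing to the limit in (2), we get $x=b(K)$. By compactness, the whole sequence converges to $b(K)$.

**2.** For (b), we use the usual scheme for computing nucleoli. Start with $S=S(K)$. While $S$ has positive dimension, minimize $\lambda$ subject to $x\in S$ and $\pm t_\sigma(x)\le\lambda$ for all $\sigma$ whose positions are not constant on $S$. If $b(K)\in S$, then $b(K)$ solves this program, since a better solution would be lexicographically better.

In an optimal dual solution, the multipliers of the inequalities add up to $1$, so one of them is positive. The corresponding inequality is an equality at every optimal point. Add this equality, with $\lambda$ at its optimal value, to the definition of $S$. The new space still contains $b(K)$ and has a smaller dimension. Since $\dim S(K)\le n-1$, at most $n-1$ steps are needed.

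**3.** For (c), let $K^0$ have two situations, both with the basic interval $[0,1]$, and the additional statements $(\{1\},[\frac12,1])$ and $(\{1\},[\frac14,1])$. At the point $(\frac23,\frac13)$, the oriented positions for $d=(1,-1)$ are $\frac13,\frac13,-\frac13,\frac19$. So this point is $b(K^0)$. We give three mappings that differ from $b$ on $K^0$.

*Without* (M). Maximize the entropy over $\mathcal P(K)$. This mapping satisfies (R) and (C), and it gives $(\frac12,\frac12)$ on $K^0$.

*Without* (R). Minimize $\sum_j(x_j-m_j)^2/r_j$ over $\mathcal P(K)$, where the sum runs over the non-exact basic statements. Condition (C) is clear. By the Cauchy–Schwarz inequality, merging cannot increase this sum, and it preserves the sum when the merged statements have equal positions. Every point of $\mathcal P(K')$ comes from such a point of $\mathcal P(K)$, so (M) holds. On $K^0$, we again get $(\frac12,\frac12)$.

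*Without* (C). Let $K^\flat$ be obtained from $K$ by shrinking to a quarter of its width, around its midpoint, every non-exact interval with $|t_\sigma(b(K))|<1/4$. It is consistent, because $b(K)$ satisfies it. Put $T(K)=b(K^\flat)$. By parts 1 and 2 of Appendix 1, if $K$ and $K'$ are related as in (R) or (M), then so are $K^\flat$ and $K'^\flat$. Hence $T$ satisfies (R) and (M). In $K^0$, the shrinking turns $\frac19$ into $\frac49$, so $(\frac23,\frac13)$ is no longer balanced. The proposition is proven.

## Appendix 3: Proofs of Theorems 2 and 3

**1.** For Theorem 2, the proofs of Proposition 1 and Theorem 1 apply with $x\cdot f$ in place of $x(A)$. Only the construction of the line changes.

In part 6, we keep $d$ real. In part 7, we split each $j$ with $d_j\ne0$ into $N$ pieces, with the same conditions on the fractions, and we put $e_i=d_j$ for each of these pieces. Then again $\sum e_i=0$, and each additional quantity $f$ changes along $e$ at the rate $N(d\cdot f)$. Instead of (4), we confirm any system of linear equations defining $L$, which is now allowed. Parts 8 and 9 do not use $|e_i|=1$, and $e_q=d_{j_0}$ does not depend on $N$. So these parts apply as written. Theorem 2 is proven.

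**2.** For Theorem 3, suppose that such a mapping $T$ exists. Take three situations, each with the basic interval $[0,\frac23]$, and the statements

$$P(\{1\}\mid\{1,2\}),\quad P(\{2\}\mid\{2,3\}),\quad P(\{3\}\mid\{3,1\})\ \in\ \left[\tfrac13,\tfrac34\right].$$

The uniform distribution $u$ satisfies all of them. The assessment is invariant under the cyclic permutation of the situations, so by (M) the value of $T$ is $u$.

Confirm that $x_2=1/3$. On the resulting line, the three conditional statements have the same traces as the unconditional statements

$$x_1\in\left[\tfrac16,1\right],\qquad x_3\in\left[\tfrac19,\tfrac23\right],\qquad x_3\in\left[\tfrac29,\tfrac12\right],$$

respectively. After this replacement, we have an assessment $K$ in the sense of Definition 1. By (C) and (R), $T(K)=u$.

The restriction of $T$ to such assessments is an averaging operation, so by Theorem 1, $u$ must be balanced for $K$. However, for $d=(1,0,-1)$, the two moved basic statements have oriented position $0$, and the three displayed statements have oriented positions $-\frac35,\frac15,\frac15$. Thus

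$$\max\Theta(u,d)+\min\Theta(u,d)=-\tfrac25\ne0.$$

This contradiction proves Theorem 3.
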